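\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\newcommand{\cO}{\mathcal O}
\newcommand{\cW}{\mathcal W}
\newcommand{\G}{\Gamma}
\newcommand{\dn}{\partial_\nu}
\newcommand{\bz}{\mathbf z}
\newcommand{\bZ}{\mathbf Z}

\begin{document}

\title{\bf Diffuse Reflection and Exact Controllability of Regular States for a Refined Stochastic Wave Equation}
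\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the refined stochastic wave equation of L\"u and Zhang, with two diffusion controls acting everywhere and an $L^2$ Dirichlet control on an open part $\G_0$ of the boundary. There is one Brownian motion. The adjoint equation has smooth, deterministic, time-independent coefficients and a positive elliptic part $A$. We assume that the coefficient through which a diffusion control affects the drift has a nowhere vanishing normal derivative. We show that the noise then makes the boundary reflect waves diffusely. As a result, on every smooth bounded planar domain, and on generic smooth bounded domains in higher dimensions, sufficiently regular deterministic states can be joined exactly in large time from \emph{any} nonempty $\G_0$. No geometric control condition is needed. On convex planar domains the system is exactly controllable in $D(A^2)\times D(A^{3/2})$, with arbitrary square-integrable random targets, and this loss of four derivatives cannot be lowered in general. Controllability with a finite loss can fail for a constant coefficient, and in balls of dimension at least three. Under the same hypotheses we obtain H\"older stability in the state observation problem for the classical stochastic wave equation.
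\end{abstract}

\noindent{\bf Key Words}. Exact controllability, stochastic wave equation, diffuse reflection, geometric control condition, observability estimate, Wiener chaos.

\medskip

\noindent{\bf AMS subject classifications}. Primary, 93B05; Secondary, 60H15, 93B07, 35L05, 35A21.

\section{Introduction}

Fix $T>0$, a bounded connected open set $G\subset\R^n$ ($n\ge2$) with $C^\infty$ boundary $\G$, and a nonempty open set $\G_0\subset\G$. Put $Q=(0,T)\times G$, $\Sigma=(0,T)\times\G$ and $\Sigma_0=(0,T)\times\G_0$. Let $W$ be a real Brownian motion on a complete probability space $(\Omega,\cF,\mathbb P)$, with augmented natural filtration $\F=\{\cF_t\}_{t\ge0}$.

We study the control system
\begin{equation}\label{system}
\begin{cases}
dy=\hat y\,dt+(a_4y+f)\,dW(t)&\text{in }Q,\\
d\hat y-\Delta y\,dt=(a_2y+a_5g)\,dt+(a_3y+g)\,dW(t)&\text{in }Q,\\
y=\chi_{\Sigma_0}h&\text{on }\Sigma,\\
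(y(0),\hat y(0))=Y_0&\text{in }G,
\end{cases}
\end{equation}
with state $Y=(y,\hat y)$ and controls
\[
(f,g,h)\in L^2_\F(0,T;L^2(G))\times L^2_\F(0,T;H^{-1}(G))\times L^2_\F(0,T;L^2(\G_0)).
\]
Throughout, $a_2,a_3,a_5\in C^\infty(\overline G;\R)$ and $a_4\in L^\infty_\F(0,T;L^\infty(G))$. We write
\[
a=a_5,\qquad \cL=-\Delta-a_2+a_3a,
\]
and we assume that the Dirichlet realization $A$ of $\cL$ is positive definite. For $\sigma\in\R$, let $H_\sigma=D(A^{\sigma/2})$ (defined by duality if $\sigma<0$) and $\cH_\sigma=H_\sigma\times H_{\sigma-1}$. The state space of \eqref{system} is $\cH_0=L^2(G)\times H^{-1}(G)$.

\begin{definition}
Let $s\ge0$ and $0\le\tau\le T$. The system \eqref{system} is \emph{exactly controllable in $\cH_s$ to $\cF_\tau$-targets} at time $T$ if, for all $Y_0\in\cH_s$ and $Y_1\in L^2_{\cF_\tau}(\Omega;\cH_s)$, some triple $(f,g,h)$ gives $Y(T)=Y_1$. When $\tau=T$ we simply say that it is \emph{exactly controllable in $\cH_s$}.
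\end{definition}

L\"u and Zhang \cite{LZ} proved that the classical stochastic wave equation is never exactly controllable, and proposed \eqref{system} in its place. For more general coefficients than ours, they proved exact controllability in $\cH_0$ when $\G_0$ satisfies a multiplier-type condition and $T$ is large. They also showed that $f$ and $g$ cannot in general be localized. The term $a_5g\,dt$ models a side effect of the diffusion control on the drift. In their analysis it is a nuisance that lengthens the control time. They asked how far the condition on $\G_0$ can be relaxed, and proposed the geometric control condition of Bardos, Lebeau and Rauch \cite{BLR} as the goal. The obstacle they identified was the unknown propagation of singularities for stochastic waves.

Since then, Liao and L\"u \cite{LiaoLu1} have obtained a control time independent of the lower order terms. Li, Liao and L\"u \cite{LLL} treated internal controls in the deterministic waiting time. L\"u and Wang \cite{LW} showed how to lift samplewise deterministic controllability to the stochastic setting. All these results, like the observability estimates of \cite{Lu,Zhang} for the classical equation, concern regions from which the deterministic wave equation is already controllable. Propagation of singularities in the whole space was studied by Aboulalaa \cite{Abou}. Liao and L\"u \cite{LiaoLu2} found that noise can improve local unique continuation.

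For deterministic waves one cannot go substantially beyond geometric control. A single transversally reflected ray that avoids $\overline{\G_0}$ rules out controllability in every $\cH_s$ (see \cite{BLR,Ralston}). From an arbitrary open set there is only a logarithmic stability estimate \cite{LL}, which is optimal in general \cite{Lebeau}.

We show that the stochastic equation behaves differently. Suppose that $\dn a$ vanishes nowhere on $\G$. If $n=2$, or if $G$ is generic, then \eqref{system} is controllable from every $\G_0$, in some $\cH_s$, in large time and to deterministic targets (Theorem \ref{th-any}). If $G$ is a convex planar domain, one can take $s=4$ and arbitrary $\cF_T$-measurable targets (Theorem \ref{th-four}). The exponent $4$ is optimal in this class of domains (Theorem \ref{th-neg}). The noise need not be large or rough in space. For instance, one can take the unit disk, any arc $\G_0$, $a_2=a_3=0$ and $a=\epsilon(1-|x|^2)$ with any $\epsilon\ne0$.

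The mechanism can be seen on the adjoint equation
\begin{equation}\label{adjoint}
d\bz=\hat\bz\,dt-a\bz\,dW(t),\qquad d\hat\bz=-A\bz\,dt,\qquad \bZ(0)=(\bz(0),\hat\bz(0))=Z_0 .
\end{equation}
At each time $t$ the noise launches a new wave with data $(a\bz(t),0)$. If $z$ is a smooth Dirichlet wave, then $\Delta(az)=2\dn a\,\dn z$ on $\G$. So $az$ violates the second compatibility condition, and the new wave has a singular source on the boundary. This source retains the tangential frequency of the incident wave, but not its temporal frequency. It therefore radiates at all angles in the plane of incidence.

Three difficulties arise in turning this into an estimate.
\begin{itemize}
\item The diffusely reflected wave is much weaker than the specular one. We separate them by an exact commutator identity.
\item At nearly normal incidence the useful radiation has much lower frequency than the incident wave. This requires an estimate with two frequency parameters, and it explains the exponent $4$.
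\item Multiplication by $a$ is unbounded on the space dual to $\cH_4$. To reach random targets we show that \eqref{adjoint} nevertheless satisfies an a priori bound in that space.
\end{itemize}

Several ideas come from earlier work. The reduction to \eqref{adjoint} is that of \cite{LZ}, following Peng \cite{Peng}. Peng's rank condition already shows that a side effect can create controllable directions in finite dimensions. Boundary derivatives of a multiplier have been used in bilinear Schr\"odinger control by Beauchard and Laurent \cite{BL} and by Puel \cite{Puel}. Multijet transversality is a standard tool for generic billiards \cite{PS}. Our counterexamples adapt bouncing ball quasimodes (see \cite{BZ}) and equatorial spherical harmonics.

Section \ref{sec-main} states the results. Section \ref{sec-free} collects facts on deterministic waves and on \eqref{adjoint}. Section \ref{sec-red} reduces the control problem to a deterministic inequality. Section \ref{sec-id} contains the commutator identity, Section \ref{sec-ob} the observability estimate, and Section \ref{sec-geo} the geometry. The main theorems are proved in Section \ref{sec-proofs}, and Section \ref{sec-open} lists open problems.

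\section{Main results}\label{sec-main}

We denote by $L^2_\F(0,T;H)$ the space of square-integrable adapted $H$-valued processes, by $|\cdot|_\sigma$ the norm of $H_\sigma$, and by $\nu$ the outward unit normal. Recall that $H_1=H^1_0(G)$, $H_2=H^2(G)\cap H^1_0(G)$, and
\[
H_j=\{u\in H^j(G):u=\Delta u=0\text{ on }\G\},\qquad j=3,4.
\]
We extend $A$ to an isometry $H_\sigma\to H_{\sigma-2}$. Multiplication by $a$ is bounded on $H_\sigma$ for $\sigma=0,\pm1,\pm2$. Let $R$ be the radius of a closed ball containing $G$. Let $d_0=\sup_{x\in G}\operatorname{dist}(x,\G_0)$, where distance is measured along paths in $\overline G$.

Our nondegeneracy assumption on the noise is the following.

\begin{condition}\label{con-a}
$\dn a(x)\ne0$ for every $x\in\G$.
\end{condition}

Every boundary defining function satisfies this condition, so it is compatible with the assumption $a_5\in W^{1,\infty}_0(G)$ of \cite{LZ}. We do not need $a$ to vanish on $\G$.

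We say that a property holds for \emph{generic} $G$ if it holds for a residual set, in the $C^\infty$ topology, of the embeddings of $\G$ as the boundary of a bounded domain.

\begin{theorem}\label{th-any}
Let Condition \ref{con-a} hold, and assume one of the following:
\begin{itemize}
\item[\rm 1)] $n=2$;
\item[\rm 2)] $n\ge3$ and $G$ is generic (the residual set is independent of $\G_0$ and of the coefficients);
\item[\rm 3)] $G$ is convex with positive principal curvatures, and every geodesic of $\G$ meets $\G_0$.
\end{itemize}
Then there are $s\ge4$ and $T_0>0$ such that, for every $T>T_0$, the solutions of \eqref{adjoint} satisfy
\begin{equation}\label{obs}
|Z_0|_{\cH_{1-s}}^2\le C\,\E\int_{\Sigma_0}|\dn\bz|^2\,d\G\,dt,\qquad Z_0\in\cH_1.
\end{equation}
Moreover, \eqref{system} is exactly controllable in $\cH_s$ to $\cF_\tau$-targets at time $T$ whenever $0\le\tau<T-T_0$.
\end{theorem}

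To make $s$ and $T_0$ explicit we describe the new law of reflection. We identify $T^*\G$ with $T\G$.

\begin{definition}
A \emph{leg} is a finite billiard trajectory in $\overline G$, of unit speed, which begins and ends on $\G$ and meets $\G$ only transversally. Its \emph{initial} and \emph{final covectors} are the tangential parts of its velocity at its two ends.

A \emph{diffuse ray} is a finite sequence of consecutive legs with nonzero initial covectors, such that the initial covector of each leg after the first is a real multiple of the final covector of the preceding leg. It \emph{starts from} $\rho\in T^*\G\setminus0$ if its first initial covector is a real multiple of $\rho$.
\end{definition}

Thus a diffuse reflection preserves the plane of incidence but not the angle.

\begin{condition}\label{con-geo}
There are $k\in\mathbb N$ and $L>0$ such that from every $\rho\in T^*\G\setminus0$ there starts a diffuse ray which ends in $\G_0$, has at most $k$ legs, and has length at most $L$.
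\end{condition}

\begin{remark}\label{rem-compact}
By transversality, a diffuse ray ending in $\G_0$ persists when $\rho$ is perturbed. Hence, over any compact subset of $\G$, the existence of such rays already implies uniform bounds $k$ and $L$.
\end{remark}

\begin{theorem}\label{th-four}
Let Conditions \ref{con-a} and \ref{con-geo} hold. Then the conclusions of Theorem \ref{th-any} hold with
\[
T_0=\max\{2R,d_0\}+\max\{L,d_0\}
\]
and any $s$ such that $s\ge4$ and $s>3k/2$. If $k\le2$, then \eqref{system} is exactly controllable in $\cH_4$, with arbitrary $\cF_T$-targets, at every time $T>T_0$.

In particular, if $G$ is a convex planar domain and Condition \ref{con-a} holds, then \eqref{system} is exactly controllable in $\cH_4$ for every nonempty open $\G_0$ and every $T>6R$.
\end{theorem}

The next result shows that the exponent $4$ cannot be lowered. It also shows that neither Condition \ref{con-a} nor the genericity assumption can simply be omitted.

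\begin{theorem}\label{th-neg}
Let $a_2=a_3=0$ and $T>0$. In each of the following cases, some $Y_0\in\cH_s$ cannot be steered to $0$ at time $T$.
\begin{itemize}
\item[\rm 1)] $0\le s<4$; $n=2$ and $G\cap\{|x_1|<1\}=(-1,1)\times(0,\pi)$; $\G_0\subset\{|x_1|\ge1\}$; and $a$ depends only on $x_2$ in this rectangle.
\item[\rm 2)] $s\ge0$ is arbitrary; $G$ and $\G_0$ are as in {\rm 1)}; and $a$ is constant in the rectangle.
\item[\rm 3)] $s\ge0$ is arbitrary; $n\ge3$ and $G$ is a ball; $a$ is radial; and $\overline{\G_0}$ misses a great circle.
\end{itemize}
\end{theorem}

\begin{remark}
Case 1) includes convex domains and coefficients satisfying Condition \ref{con-a}: take a defining function equal to $\sin x_2$ in the rectangle. Case 3) shows that case 3) of Theorem \ref{th-any} is sharp for balls, up to taking the closure of $\G_0$.
\end{remark}

Finally, consider the classical stochastic wave equation
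\begin{equation}\label{classical}
d\bz_t+A\bz\,dt=a\bz\,dW(t),\qquad(\bz(0),\bz_t(0))=Z_0\in\cH_1 .
\end{equation}

\begin{theorem}\label{th-classical}
Under the hypotheses of Theorem \ref{th-any}, there are $s\ge4$ and $T_0>0$ such that \eqref{obs} holds for \eqref{classical} when $T>T_0$. Consequently,
\[
|Z_0|_{L^2(G)\times H^{-1}(G)}\le C\,|Z_0|_{H^1_0(G)\times L^2(G)}^{1-1/s}\,|\dn\bz|_{L^2_\F(0,T;L^2(\G_0))}^{1/s}.
\]
\end{theorem}

\section{Free waves and the adjoint equation}\label{sec-free}

We write $X\lesssim X'$ if $X\le CX'$ with $C$ independent of the solution and of the frequency parameters $\lambda,\mu$. The letters $I,J$, possibly with primes, denote bounded open intervals.

A \emph{free wave} is a possibly complex solution of $z_{tt}+Az=0$ on $\R$. Let $U(t)$ be the corresponding group, and let $\|z\|_\sigma$ be the conserved norm of $(z,z_t)$ in $\cH_\sigma$. We call $z$ \emph{smooth} if all these norms are finite. We write $\cC v$ for the free wave $t\mapsto\cos(t\sqrt A)v$.

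Define $B:L^2(\G)\to H_{-2}$ by $\langle B\phi,u\rangle=\int_\G\phi\,\dn u\,d\G$. Green's formula reads
\begin{equation}\label{green}
\cL w=Aw+B(w|_\G),\qquad w\in H^2(G).
\end{equation}
The operator $B$ extends to a bounded map $H^{-1}(\G)\to H_{-4}$. This map is injective, because every smooth function on $\G$ is the normal derivative of an element of $H_4$.

We use four classical facts.

\begin{itemize}
\item[(F1)] \emph{Hidden regularity} \cite{Lions}. Free waves satisfy $|\dn z|_{L^2(J\times\G)}\lesssim\|z\|_1$.

\item[(F2)] \emph{Observability from the whole boundary} \cite{Lions}. If $|J|>2R$, then
$\|z\|_1\lesssim|\dn z|_{L^2(J\times\G)}+\|z\|_0$.
The last term accounts for the potential, by Duhamel's formula.

\item[(F3)] \emph{Unique continuation} \cite{Tataru,LL}. If $|J|>2d_0$ and a smooth free wave satisfies $\dn z=0$ on $J\times\G_0$, then $z=0$.

\item[(F4)] \emph{Transversal reflection} (\cite{Taylor1}, \cite[Chapter IX]{Taylor2}; see also \cite{BLR}). Let $u$ be an extendible distribution with $u_{tt}+\cL u=0$ in $\R\times G$. Microlocal $H^1$ regularity of $u$ propagates along interior null bicharacteristics. Let $\varrho=(t,\omega;x,\xi)\in T^*(\R\times\G)$ satisfy $|\xi|<|\omega|$. Then any two of the following imply the other two: $u$ is $H^1$ on the incoming half-bicharacteristic at $\varrho$; $u$ is $H^1$ on the outgoing one; $u|_{\R\times\G}$ is $H^1$ at $\varrho$; $\dn u$ is $L^2$ at $\varrho$.
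\end{itemize}

We also use Ehrling's lemma: if $X\subset X'$ is a compact embedding of Banach spaces and $q$ is a continuous norm on $X'$, then $|x|_{X'}\le\eta|x|_X+C_\eta q(x)$ for every $\eta>0$.

\begin{lemma}\label{lm-norm}
Let $|J|>2d_0$ and $M\in\mathbb N$. Then $z\mapsto|\dn z|_{H^{-2M}(J;L^2(\G_0))}$ extends to a continuous norm on the free waves with data in $\cH_{1-2M}$.
\end{lemma}

\begin{proof}
Continuity follows from (F1) and $z=(-\partial_t^2)^MA^{-M}z$. If the quantity vanishes, then (F3) shows that all sufficiently fine mollifications of $z$ in time vanish. Hence $z=0$.
\end{proof}

Suppose that $\bZ(t)=U(t)Z_0+\int_0^tU(t-r)(\Psi\,dr+\Phi\,dW(r))$. By (F1), It\^o's isometry and Fubini's theorem,
\begin{equation}\label{hidden}
\E|\dn\bz|^2_{L^2(\Sigma)}\lesssim|Z_0|_{\cH_1}^2+\E\int_0^T\big(|\Psi|_{\cH_1}^2+|\Phi|_{\cH_1}^2\big)\,dt .
\end{equation}

Equation \eqref{adjoint} is well posed in $\cH_\sigma$ for $\sigma=0,\pm1,\pm2$, since $a$ is bounded on $H_\sigma$. We need one more derivative. The following proposition and its proof are also valid when $n=1$.

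\begin{proposition}\label{prop-flow}
For $Z_0\in\cH_1$, the solution of \eqref{adjoint} satisfies
\[
\sup_{0\le t\le T}\E|\bZ(t)|_{\cH_{-3}}^2\lesssim|Z_0|_{\cH_{-3}}^2 .
\]
\end{proposition}

\begin{proof}
Put $\alpha=2\dn a$, $\mathcal Rv=B(\alpha\,\dn A^{-2}v)$ and $\mathcal M=a-\mathcal R$. Both $\mathcal R$ and $\mathcal M$ are bounded on $H_{-2}$.

We claim that $\mathcal M$ is bounded on $H_{-3}$. Its adjoint is $\mathcal M^*u=au-A^{-2}B(\alpha\dn u)$. For $u\in H_3$, \eqref{green} gives
\[
A\mathcal M^*u=\cL(au)+w,\qquad\text{where }\cL w=0\text{ and }w|_\G=\alpha\dn u .
\]
Both terms are bounded in $H^1(G)$ by $C|u|_3$. Their traces cancel, because $\cL(au)|_\G=-\alpha\dn u$. Thus $\mathcal M^*$ is bounded on $H_3$, which proves the claim.

Let $\bZ'$ solve \eqref{adjoint} with $\mathcal M$ in place of $a$. By the claim, $\bZ'$ satisfies the desired estimate. Applying \eqref{hidden} to $A^{-2}\bZ'$ gives
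\[
\E\int_0^T|\mathcal R\bz'|_{-2}^2\,dt\lesssim\E|\dn A^{-2}\bz'|_{L^2(\Sigma)}^2\lesssim|Z_0|_{\cH_{-3}}^2 .
\]
The difference $\bZ-\bZ'$ has zero initial data and solves \eqref{adjoint} with the additional term $-\mathcal R\bz'\,dW$ in the first equation. Well-posedness in $\cH_{-2}$ yields $\sup_t\E|\bZ-\bZ'|_{\cH_{-2}}^2\lesssim|Z_0|_{\cH_{-3}}^2$.
\end{proof}

\section{A reduction to a deterministic inequality}\label{sec-red}

Put $\tilde f=a_4y+f$ and $\tilde g=a_3y+g$, and extend $h$ by zero to $\G$. By \eqref{green}, the system \eqref{system} takes the form
\begin{equation}\label{mild}
Y(t)=U(t)Y_0+\int_0^tU(t-r)(0,a\tilde g-Bh)\,dr+\int_0^tU(t-r)(\tilde f,\tilde g)\,dW(r).
\end{equation}
This is the mild form of the transposition solution of \cite{LZ}. By (F1) and duality, $Y^h(t)=-\int_0^tU(t-r)(0,Bh)\,dr$ is continuous in $\cH_0$. We may use $(\tilde f,\tilde g,h)$ as the controls.

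The pairing $\langle Y,Z\rangle=\langle\hat y,z\rangle-\langle y,\hat z\rangle$ puts $\cH_s$ and $\cH_{1-s}$ in duality. For the solution of \eqref{adjoint}, set
\[
\cO_T(Z_0)=\E\int_0^T\!\!\int_{\G_0}|\dn\bz|^2\,d\G\,dt .
\]
By \eqref{hidden}, $\cO_T(Z_0)\lesssim|Z_0|_{\cH_1}^2$. The next proposition is the duality argument of \cite[Section 5]{LZ}.

\begin{proposition}\label{prop-dual}
A state $Y_0\in\cH_0$ can be steered to $Y_1\in L^2_{\cF_T}(\Omega;\cH_0)$ if and only if, for some $C$,
\begin{equation}\label{dual}
\big|\E\langle Y_1,\bZ(T)\rangle-\langle Y_0,Z_0\rangle\big|\le C\,\cO_T(Z_0)^{1/2}\qquad\text{for all }Z_0\in\cH_1 .
\end{equation}
In that case $h$ can be chosen with norm at most $C$.
\end{proposition}

\begin{proof}
For a solution of \eqref{mild}, It\^o's formula gives
\begin{equation}\label{ito}
\E\langle Y(T),\bZ(T)\rangle-\langle Y(0),Z_0\rangle=-\E\int_{\Sigma_0}h\,\dn\bz\,d\G\,dt .
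\end{equation}
Indeed, the drift term $\langle a\tilde g,\bz\rangle$ cancels the covariation $-\langle\tilde g,a\bz\rangle$. This computation is valid for $Z_0\in\cH_2$, and it extends to $\cH_1$ by density. Necessity follows.

Conversely, assume \eqref{dual}. The Riesz theorem gives $h$, of norm at most $C$, such that the right side of \eqref{ito} equals $\E\langle Y_1,\bZ(T)\rangle-\langle Y_0,Z_0\rangle$ for all $Z_0$. With this $h$, regard \eqref{mild} as a backward stochastic evolution equation for $(Y-Y^h;\tilde f,\tilde g)$, with final value $Y_1-Y^h(T)$. Its driver $(0,a\tilde g)$ is Lipschitz in $\cH_0$. It therefore has a unique adapted square-integrable solution, which depends continuously on the final value \cite{HP}. The state $Y(0)$ is deterministic, and \eqref{ito} forces $Y(0)=Y_0$.
\end{proof}

For $S\ge0$ and $u\in H_2$, define
\[
p_S(u)^2=|\dn u|_{L^2(\G_0)}^2+\cO_S(au,0).
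\]
This is a continuous Hilbert seminorm on $H_2$, and it is nondecreasing in $S$. For a free wave with data in $\cH_2$, put
\[
[z]_{J,S}^2=\int_Jp_S(z(t))^2\,dt .
\]
Note that $[z]_{J,0}=|\dn z|_{L^2(J\times\G_0)}$. The next lemma is the only place where probability enters the proof of \eqref{obs}.

\begin{lemma}\label{lm-chaos}
If $z$ is the free wave with data $Z_0\in\cH_2$, then $\cO_T(Z_0)=\int_0^Tp_{T-t}(z(t))^2\,dt$. Consequently,
\begin{align}
[z]_{J,S}^2&\le\cO_T(Z_0)&&\text{if }J\subset(0,T-S),\label{top}\\
[\cC(au)]_{I,S}&\le p_{S'}(u)&&\text{if }I\subset(0,S'-S),\ u\in H_2.\label{step}
\end{align}
\end{lemma}

\begin{proof}
Write $c(t)=\cos(t\sqrt A)$. Then $\bz(t)=z(t)-\int_0^tc(t-r)\,a\bz(r)\,dW(r)$. Iteration gives a series of mutually orthogonal iterated integrals, which converges in $L^2(\Omega;H_2)$ uniformly on $[0,T]$. Hence
\[
\cO_T(Z_0)=\sum_{j\ge0}\int_{0<t_0<\dots<t_j<T}\big|\dn\,c(t_j-t_{j-1})\,a\cdots c(t_1-t_0)\,a\,z(t_0)\big|_{L^2(\G_0)}^2\,dt_0\cdots dt_j ,
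\]
where the integrand for $j=0$ is $|\dn z(t_0)|^2_{L^2(\G_0)}$. For fixed $t_0$, the terms with $j\ge1$ form the series for $\cO_{T-t_0}(az(t_0),0)$. This proves the identity, and \eqref{top} follows by monotonicity. Inequality \eqref{step} is \eqref{top} applied to the data $(au,0)$ and the time $S'$.
\end{proof}

For an even function $F\in C_0^\infty(\R\setminus\{0\})$, write $F_\mu=F(\sqrt A/\mu)$. On free waves, $F_\mu=F(D_t/\mu)$, where $D_t=-i\partial_t$.

\begin{lemma}\label{lm-loc}
Let $F\in C_0^\infty(\R\setminus\{0\})$, $J\Subset J'$, $S\ge0$ and $N>0$. For $\mu\ge1$ and free waves $z$ with data in $\cH_2$,
\[
[F(D_t/\mu)z]_{J,S}\lesssim[z]_{J',S}+\mu^{-N}\|z\|_{-N},\qquad
\sum_{j\ge0}[F(2^{-j}D_t)z]_{J,S}^2\lesssim[z]_{J',S}^2+\|z\|_{-N}^2 .
\]
\end{lemma}

\begin{proof}
Take $\theta\in C_0^\infty(J')$ equal to $1$ near $\overline J$, and split $z=\theta z+(1-\theta)z$. The first part is handled by Plancherel's theorem for the Hilbert seminorm $p_S$.

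For $t\in J$, the kernel of $F(D_t/\mu)(1-\theta)$ is $O(\mu^{-\infty})$ in the Schwartz class of the integration variable. Write $z=(-\partial_t^2)^MA^{-M}z$ with $M$ large, and integrate by parts. This bounds the second part in $H_2$ by $C\mu^{-N}\|z\|_{-N}$, uniformly on $J$.
\end{proof}

\section{A fundamental identity and boundary sources}\label{sec-id}

The following identity isolates the boundary source contained in $az$.

\begin{lemma}\label{lm-id}
Let $z$ be a smooth free wave, $\phi=2\dn a\,\dn z$, and $P=[\cL,[\cL,a]]$. Then, at each time and in $H_{-2}$,
\begin{equation}\label{identity}
a\,\partial_t^4z+2A(a\,\partial_t^2z)+A^2(az)=B\phi+Pz .
\end{equation}
Moreover,
\begin{equation}\label{errors}
|Pz|_{-2}\lesssim|z|_0,\qquad|a\,\partial_t^4z-B\phi|_{-4}\lesssim|z|_0 .
\end{equation}
\end{lemma}

\begin{proof}
The left side of \eqref{identity} is $(\partial_t^2+A)^2(az)$. Since $az$ vanishes on $\G$, we have $(\partial_t^2+A)(az)=w_1$, where
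\[
w_1=[\cL,a]z=-2\nabla a\cdot\nabla z-(\Delta a)z .
\]
The trace of $w_1$ is $-\phi$. Hence \eqref{green} gives
\[
(\partial_t^2+A)w_1=(\partial_t^2+\cL)w_1+B\phi=Pz+B\phi .
\]
The operator $P$ has order two. For $u\in H_2$ we have $\langle Pz,u\rangle=\langle z,P^*u\rangle$, because each boundary term contains a factor $z$ or $u$. This proves the first bound in \eqref{errors}. The second follows from \eqref{identity}, since $|A(a\,\partial_t^2z)|_{-4}=|aAz|_{-2}\lesssim|z|_0$ and $|A^2(az)|_{-4}=|az|_0$.
\end{proof}

By a \emph{cutoff} we mean a family $b=(b_\mu)$ of semiclassical pseudodifferential operators on $\G$, with parameter $1/\mu$, with compact microsupport in $T^*\G$, and with principal symbol independent of $\mu$. We use the standard calculus and elliptic estimates \cite{Zworski}. The next lemma says that a boundary source is detected at the other end of any leg.

\begin{lemma}\label{lm-leg}
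Let a leg of length $\ell$ have initial covector $\rho$ and final covector $\rho'$. Let $\ell\in I\subset(0,\infty)$, and let $b'$ be a cutoff elliptic at $\rho'$. Then there are an even $F\in C_0^\infty(\R\setminus\{0\})$ and a neighborhood $\mathcal U$ of $\rho$ such that, for every cutoff $b$ microsupported in $\mathcal U$,
\[
\mu^{5/2}|b_\mu\phi|_{L^2(\G)}\lesssim\big|b'_\mu\dn\,\cC(F_\mu B\phi)\big|_{L^2(I\times\G)}+|\phi|_{H^{-1}(\G)},\qquad\mu\ge1,\ \phi\in C^\infty(\G).
\]
\end{lemma}

\begin{proof}
The estimate is trivial for bounded $\mu$, so let $\mu$ be large.

{\bf Step 1.} For $\psi\in H^{-3}(\R\times\G)$ supported in $\{|t|\le\delta\}$, let $u$ be the solution, defined by transposition, of
\[
u_{tt}+\cL u=0,\qquad u|_{\R\times\G}=\psi,\qquad u=0\ \text{ for }t<-\delta .
\]
The leg lifts to a broken null bicharacteristic from $\varrho=(0,-1;\rho)$ to $\varrho'=(\ell,-1;\rho')$. Let $E'$ be a pseudodifferential operator of order zero, compactly supported in $(I\cap(\ell/2,\infty))\times\G$, elliptic at $\varrho'$, and microsupported in a small conic neighborhood of $\varrho'$.

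By transversality, we can choose $\delta<\ell/2$ and a conic neighborhood $\mathcal V$ of $\varrho$ so that two properties hold at every point of $\mathcal V$. First, the outgoing broken bicharacteristic reaches the elliptic set of $E'$, and all its reflections occur after time $\delta$. Second, the incoming half-bicharacteristic stays in the interior back to a time earlier than $-\delta$.

Suppose that $E'\dn u\in L^2$. The Dirichlet trace of $u$ vanishes for $t>\delta$. So (F4), applied at the arrival point and then at each reflection, shows that $u$ is $H^1$ on these outgoing rays. It is smooth on the incoming rays, since $u=0$ for $t<-\delta$. By (F4) again, $\psi$ is $H^1$ at every point of $\mathcal V$.

Fix a compactly supported operator $E$ of order zero, elliptic at $\varrho$ and microsupported in $\mathcal V$. The closed graph theorem gives
\begin{equation}\label{graph}
|E\psi|_{H^1}\lesssim|E'\dn u|_{L^2}+|\psi|_{H^{-3}} .
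\end{equation}

{\bf Step 2.} Let $F$ be even and supported near $\pm1$, with $F(1)=1$. Let $\gamma$ be the odd Schwartz function with $\int\gamma(r)\sin(r\omega)\,dr=\omega F(\omega)$. Take an even $\theta\in C_0^\infty(-\delta,\delta)$ equal to $1$ near $0$. We apply \eqref{graph} to
\[
\psi(t,x)=\theta(t)\,\mu^2\gamma(\mu t)\,\phi(x).
\]
Removing $\theta$ changes the time factor by $O(\mu^{-\infty})$ in the Schwartz class. In particular, $|\psi|_{H^{-3}}\lesssim|\phi|_{H^{-1}(\G)}$.

By \eqref{green}, $u_{tt}+Au=-B\psi$. Since the time factor is odd, Duhamel's formula gives, for $t>\delta$,
\[
u(t)=\cos(t\sqrt A)F_\mu B\phi+r_\mu(t),\qquad|r_\mu(t)|_2\lesssim|\phi|_{H^{-1}(\G)} .
\]
The normal derivative of the first term has time frequencies in $\mu\operatorname{supp}F$, and its $L^2(\G)$ norm is at most $C\mu^6|\phi|_{H^{-1}(\G)}$ at every time. If the microsupport of $E'$ and the support of $F$ are small enough, then $b'$ is elliptic at $(x,\xi)$ whenever $(t,\omega;x,\xi)$ lies in that microsupport and $\omega\in\operatorname{supp}F$. The elliptic estimate therefore gives
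\begin{equation}\label{upper}
|E'\dn u|_{L^2}\lesssim\big|b'_\mu\dn\,\cC(F_\mu B\phi)\big|_{L^2(I\times\G)}+|\phi|_{H^{-1}(\G)} .
\end{equation}

Choose $\theta_1,\beta\in C_0^\infty(\R)$, equal to $1$ near $0$ and near $-1$ respectively, with small supports. If $\mathcal U$ is small, then $E$ is elliptic on the microsupport of $\theta_1(t)\beta(D_t/\mu)b_\mu$. By scaling and the elliptic estimate,
\[
\mu^{5/2}|b_\mu\phi|_{L^2(\G)}\lesssim\mu\,|\theta_1\beta(D_t/\mu)b_\mu\psi|_{L^2}\lesssim|E\psi|_{H^1}+|\psi|_{H^{-3}} .
\]
Together with \eqref{graph} and \eqref{upper}, this proves the lemma.
\end{proof}

\section{Observability estimate for the adjoint equation}\label{sec-ob}

Condition \ref{con-a} is assumed in this section. For $\lambda\ge1$ and $K>1$, let $\cW_{\lambda,K}$ be the space of free waves whose data lie in the spectral subspace $\lambda/K\le\sqrt A\le K\lambda$. For $z\in\cW_{\lambda,K}$ we always write $\phi=2\dn a\,\dn z$. Note that $|z(t)|_0\le K\lambda^{-1}\|z\|_1$.

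\begin{definition}
Let $m,S\ge0$. A covector $\rho\in T^*\G$, possibly zero, is \emph{$(m,S)$-observed} if some cutoff $b$ elliptic at $\rho$ has the following property. For all $J\Subset J'$ and $K>1$, there are a constant $C$ and a bounded function $\varepsilon(\lambda)$ decreasing to $0$ such that
\begin{equation}\label{observed}
|b_\lambda\dn z|_{L^2(J\times\G)}\le C\lambda^m[z]_{J',S}+\varepsilon(\lambda)\|z\|_1,\qquad\lambda\ge1,\ z\in\cW_{\lambda,K}.
\end{equation}
It is \emph{strongly $(m,S)$-observed} if one can take $\varepsilon(\lambda)=C\lambda^{-1/2}$.
\end{definition}

Every covector over $\G_0$ is strongly $(0,0)$-observed. Both properties persist when $m$ or $S$ is increased. They also persist when $\rho$ is multiplied by a nonzero real number: rescale $\lambda$, and use complex conjugation to change the sign.

\subsection{One diffuse reflection}

Put $\Lambda_\mu=(1-\mu^{-2}\Delta_\G)^{-1/2}$, so that $|\phi|_{H^{-1}(\G)}\le|\Lambda_\mu\phi|_{L^2(\G)}\le|\phi|_{L^2(\G)}$ for $\mu\ge1$. In the next estimate, $\lambda$ is the frequency of the incident wave and $\mu$ is the frequency of the radiated wave.

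\begin{proposition}\label{prop-source}
Suppose that a leg of length $\ell$ has initial covector $\rho$ and an $(m,S)$-observed final covector. Let $S'>S+\ell$. Then $\rho$ has a neighborhood $\mathcal U$ with the following property. For every cutoff $b$ microsupported in $\mathcal U$, all $J\Subset J'$ and all $K>1$,
\begin{equation}\label{source}
|b_\mu\phi|_{L^2(J\times\G)}\lesssim\mu^{m-5/2}(\lambda+\mu)^4[z]_{J',S'}+\mu^{1/2}\lambda^{-1}\|z\|_1+\varepsilon(\mu)|\Lambda_\mu\phi|_{L^2(J\times\G)}
\end{equation}
for $z\in\cW_{\lambda,K}$ and $1\le\mu\le\lambda^2$. Here $\varepsilon$ is bounded and decreases to $0$. If the final covector is strongly observed, one can take $\varepsilon(\mu)=\mu^{-1/2}$.
\end{proposition}

\begin{proof}
Choose $\ell\in I\Subset I'\Subset I''\subset(0,S'-S)$. Let $b'$ be a cutoff satisfying \eqref{observed} at the final covector, and take $F$ and $\mathcal U$ from Lemma \ref{lm-leg}. Fix $t\in J$. Until the last step, $z$ and $\phi$ are evaluated at this time.

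If $u$ has spectrum in $\sqrt A\le C\mu$, elliptic regularity and the trace inequality give $|\dn u|_{H^j(\G)}\lesssim\mu^{j+3/2}|u|_0$ for $j=0,1$. By duality and \eqref{errors},
\begin{equation}\label{sizes}
|F_\mu B\phi|_1\lesssim\mu^{5/2}|\Lambda_\mu\phi|_{L^2(\G)},\qquad|F_\mu Pz|_1\lesssim\mu^3|z|_0 .
\end{equation}

Consider the free wave $v=\cC\big(F_\mu(B\phi+Pz)\big)$. It belongs to $\cW_{\mu,K'}$, with $K'$ depending only on $F$. By (F1) and \eqref{sizes}, replacing $\cC(F_\mu B\phi)$ by $v$ in Lemma \ref{lm-leg} costs at most $C\mu^3|z|_0$. Now apply \eqref{observed} to $v$ on $I\Subset I'$, and bound $\|v\|_1$ by \eqref{sizes}. We may assume $\varepsilon(\mu)\ge\mu^{-1/2}$, and we obtain
\begin{equation}\label{first}
\mu^{5/2}|b_\mu\phi|_{L^2(\G)}\lesssim\mu^m[v]_{I',S}+\mu^3|z|_0+\varepsilon(\mu)\mu^{5/2}|\Lambda_\mu\phi|_{L^2(\G)} .
\end{equation}

Put $u_j=\partial_t^{4-2j}z(t)$ and $F^{(j)}(\omega)=\omega^{2j}F(\omega)$ for $j=0,1,2$. The identity \eqref{identity} gives
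\[
v=\sum_{j=0}^2\binom2j\mu^{2j}F^{(j)}_\mu\,\cC(au_j).
\]
By \eqref{errors} and the boundedness of $a$ on $H_{-2}$, we have $|au_j|_{-4}\lesssim|\phi|_{H^{-1}(\G)}+|z|_0$ for each $j$. Lemma \ref{lm-loc} with $N=m+4$, followed by \eqref{step}, therefore yields
\begin{equation}\label{second}
\mu^m[v]_{I',S}\lesssim\sum_{j=0}^2\mu^{m+2j}p_{S'}(u_j)+|\phi|_{H^{-1}(\G)}+|z|_0 .
\end{equation}

Insert \eqref{second} into \eqref{first} and take the $L^2(J)$ norm in $t$. Since $z\in\cW_{\lambda,K}$, Lemma \ref{lm-loc} gives, for any $N$,
\begin{equation}\label{bern}
[\partial_t^{4-2j}z]_{J,S'}\lesssim\lambda^{4-2j}[z]_{J',S'}+\lambda^{-N}\|z\|_1 .
\end{equation}
As $\mu\le\lambda^2$, the last term is harmless for large $N$. This proves \eqref{source}.
\end{proof}

\begin{corollary}\label{cor-ray}
Suppose that a diffuse ray with $j$ legs and length $L'$ starts from $\rho$ and ends in $\G_0$. Then $\rho$ is strongly $(3j/2,S)$-observed for every $S>L'$.
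\end{corollary}

\begin{proof}
Take $\mu=\lambda$ in \eqref{source} and use (F1). By Condition \ref{con-a}, the cutoff $b_\lambda\circ(2\dn a)$ is elliptic wherever $b$ is. So if the final covector of a leg of length $\ell$ is strongly $(m,S)$-observed, then its initial covector is strongly $(m+3/2,S')$-observed for every $S'>S+\ell$. Apply this to the legs in reverse order.
\end{proof}

\subsection{Summation over the tangential frequencies}

\begin{proposition}\label{prop-sum}
Let $\G_1\subset\G$ be compact, $m\ge0$, $S>d_0$, $s\ge4$ and $s>m+3/2$. Suppose that every nonzero covector over $\G_1$ has a nonzero real multiple which is the initial covector of a leg of some length $\ell$, whose final covector is $(m,S_0)$-observed for some $S_0<S-\ell$.
\begin{itemize}
\item[\rm (i)] If these final covectors are strongly observed, then for all $J\Subset J'$, $K>1$ and $\eta>0$ there are $C_\eta$ and $\lambda_\eta$ such that
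\begin{equation}\label{trace}
|\dn z|_{L^2(J\times\G_1)}\le C_\eta\lambda^s[z]_{J',S}+\eta\|z\|_1,\qquad\lambda\ge\lambda_\eta,\ z\in\cW_{\lambda,K}.
\end{equation}
\item[\rm (ii)] If $\G_1=\G$, then \eqref{trace} holds with $s+1$ in place of $s$, without assuming strong observation.
\end{itemize}
\end{proposition}

\begin{proof}
Put $\kappa=0$ in case (i) and $\kappa=1/4$ in case (ii). Write $|\cdot|_{(\sigma)}$ for the norm of $L^2(J;H^\sigma(\G))$, and set
\[
X=\lambda^s[z]_{J',S}+\lambda^{-2/5}\|z\|_1 .
\]

{\bf Step 1.} We use Proposition \ref{prop-source}, complex conjugation and compactness. They give finitely many cutoffs $b^i$, microsupported away from the zero section and satisfying \eqref{source} with $S'=S$, such that every nonzero covector over $\G_1$ has a positive multiple at which some $b^i$ is elliptic. The same then holds over the support of some $\chi\in C^\infty(\G)$ with $\chi=1$ on $\G_1$.

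The operator $\sum_i\int_1^\infty\mu^{-2\kappa}(b^i_\mu)^*b^i_\mu\,d\mu/\mu$ is pseudodifferential of order $-2\kappa$. Its principal symbol $\sum_i\int_0^\infty\mu^{-2\kappa}|b^i(x,\xi/\mu)|^2\,d\mu/\mu$ is nonnegative, and it is positive over $\operatorname{supp}\chi$. The sharp G\aa rding inequality gives
\begin{equation}\label{LP}
|\chi\phi|_{(-\kappa)}^2\lesssim\sum_i\int_1^\infty\mu^{-2\kappa}|b^i_\mu\phi|_{(0)}^2\,\frac{d\mu}\mu+|\phi|_{(-\kappa-1/2)}^2 .
\end{equation}

Choose $0<\delta\le1/5$ with $(1+\delta)(m+3/2)<s$, and put $\lambda_*=\lambda^{1+\delta}$. For an integer $j\ge2/\delta$, the trace theorem gives
\begin{equation}\label{high}
\lambda_*^{-j}|\phi|_{(j)}\lesssim\lambda_*^{-j}\lambda^{j+1}\|z\|_1\le\lambda^{-1}\|z\|_1 .
\end{equation}
Since $|b^i_\mu\phi|_{(0)}\lesssim\mu^{-j}|\phi|_{(j)}$, the range $\mu\ge\lambda_*$ contributes at most $CX^2$ to \eqref{LP}.

For $\mu\le\lambda_*$ we use \eqref{source}. In $L^2((1,\lambda_*);d\mu/\mu)$, the function $\mu^{m-5/2}(\lambda+\mu)^4$ has norm $O(\lambda^s)$, because $s\ge4$ and $s>(1+\delta)(m+3/2)$. The function $\mu^{1/2}\lambda^{-1}$ has norm $O(\lambda^{-2/5})$. Hence
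\begin{equation}\label{summed}
|\chi\phi|_{(-\kappa)}^2\lesssim X^2+|\phi|_{(-\kappa-1/2)}^2+\int_1^\infty\varepsilon(\mu)^2\mu^{-2\kappa}|\Lambda_\mu\phi|_{(0)}^2\,\frac{d\mu}\mu .
\end{equation}

The spectral theorem for $\Delta_\G$ gives
\[
\int_1^\infty\mu^{-2\sigma}|\Lambda_\mu\phi|_{(0)}^2\,\frac{d\mu}\mu\lesssim|\phi|_{(-\sigma)}^2,\qquad0<\sigma<1 .
\]
In case (i), the integral in \eqref{summed} is therefore at most $C|\phi|^2_{(-1/2)}$. In case (ii), splitting it at a large $\mu_0$ bounds it by $C\varepsilon(\mu_0)^2|\phi|^2_{(-1/4)}+C_{\mu_0}|\phi|^2_{(-1)}$. In both cases, interpolation yields
\begin{equation}\label{almost}
|\chi\phi|_{(-\kappa)}\le\eta|\phi|_{(-\kappa)}+C_\eta\big(X+|\phi|_{(-1)}\big)\qquad\text{for every }\eta>0 .
\end{equation}

{\bf Step 2.} We remove the term $|\phi|_{(-1)}$. Since $S>d_0$, Lemma \ref{lm-norm} shows that
\[
q(v)=|\dn\,\cC v|_{H^{-6}((-S,S);L^2(\G_0))}
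\]
is a continuous norm on $H_{-4}$. Hence $q\circ B$ is a continuous norm on $H^{-1}(\G)$.

The wave $\cC(au)$ is even in time, so \eqref{step} gives $q(au)\lesssim p_S(u)$. By \eqref{errors},
\[
q(B\phi(t))\lesssim p_S(\partial_t^4z(t))+|z(t)|_0 .
\]
Apply Ehrling's lemma to $H^{-\kappa}(\G)\subset H^{-1}(\G)$ at each $t\in J$, and use \eqref{bern} and $s\ge4$. We obtain $|\phi|_{(-1)}\le\eta'|\phi|_{(-\kappa)}+C_{\eta'}X$ for every $\eta'>0$. With \eqref{almost}, this gives
\begin{equation}\label{closed}
|\chi\phi|_{(-\kappa)}\le\eta|\phi|_{(-\kappa)}+C_\eta X\qquad\text{for every }\eta>0 .
\end{equation}

{\bf Step 3.} In case (i), \eqref{trace} follows from \eqref{closed}, (F1) and Condition \ref{con-a}. In case (ii) we have $\chi=1$, so \eqref{closed} gives $|\phi|_{(-1/4)}\lesssim X$. By \eqref{high},
\[
|\phi|_{(0)}\lesssim\lambda_*^{1/4}|\phi|_{(-1/4)}+\lambda_*^{-j}|\phi|_{(j)}\lesssim\lambda^{s+3/10}[z]_{J',S}+\lambda^{-1/10}\|z\|_1 .
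\]
This proves (ii).
\end{proof}

\begin{proposition}\label{prop-obs}
Suppose that \eqref{trace} holds with $\G_1=\G$, for some $s$ and $S$ and for all $J\Subset J'$, $K$ and $\eta$. Then \eqref{obs} holds with this $s$ for every $T>\max\{2R+S,2d_0\}$.
\end{proposition}

\begin{proof}
Choose $J\Subset J'\Subset J''=(0,T-S)$ with $|J|>2R$. By (F2) and \eqref{trace} with small $\eta$, we have $\|z\|_1\lesssim\lambda^s[z]_{J',S}$ for $z\in\cW_{\lambda,2}$ and all large $\lambda$.

Now let $z$ be any smooth free wave, with data $Z_0$. Apply this bound to the pieces $F_{2^j}z$ of a dyadic decomposition. Lemma \ref{lm-loc} and \eqref{top} give
\[
\|z\|_{1-s}^2\lesssim[z]_{J'',S}^2+\|z\|_{1-2M}^2\le\cO_T(Z_0)+\|z\|_{1-2M}^2 ,
\]
where we take $2M>s$. Since $T>2d_0$, Lemma \ref{lm-norm} and Ehrling's lemma give
\[
\|z\|_{1-2M}\le\eta\|z\|_{1-s}+C_\eta[z]_{(0,T),0} .
\]
The last term is at most $C_\eta\cO_T(Z_0)^{1/2}$ by \eqref{top}. This proves \eqref{obs} for smooth data, and for $Z_0\in\cH_1$ by density.
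\end{proof}

\section{The geometry of diffuse rays}\label{sec-geo}

A \emph{chord} is a leg without intermediate reflections. It is \emph{oblique} if it is normal to $\G$ at neither end. Let $\mathcal P$ be the bundle of tangent lines to $\G$. An oblique chord joins the lines spanned by its initial and final covectors. These pairs generate an equivalence relation $\sim$ on $\mathcal P$, and a chain of such chords is a diffuse ray.

\begin{lemma}\label{lm-comp}
If $\G$ is split into two nonempty unions of connected components, then an oblique chord joins them.
\end{lemma}

\begin{proof}
A shortest path in $\overline G$ between the two sets meets $\G$ only at its ends. It is therefore a chord, normal at both ends. Nearby chords form a manifold of dimension $2n-2$, in which those normal at a given end form a submanifold of dimension $n-1$.
\end{proof}

\begin{lemma}\label{lm-plane}
Let $n=2$. There is a finite set $\mathcal E\subset\G$ with the following properties.
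\begin{itemize}
\item[\rm (a)] From every nonzero covector over $\G\setminus\mathcal E$ there starts a diffuse ray ending in $\G_0$.
\item[\rm (b)] From every $x\in\G$ there starts a chord which is not normal at $x$ and ends in $\G\setminus\mathcal E$.
\end{itemize}
If $G$ is convex, then Condition \ref{con-geo} holds with $k=2$ and $L=4R$.
\end{lemma}

\begin{proof}
Here $\mathcal P=\G$. Let $\mathcal E$ be the set of points from which no oblique chord starts. Fix $x\in\G$. Sard's theorem, applied to $y\mapsto(y-x)/|y-x|$, gives a chord $[x,y]$ that is not normal at $x$.

For all $x'\in\G\setminus\{x\}$ near $x$, the chord $[x',y]$ is oblique. This is clear if $[x,y]$ is oblique. Otherwise, it holds because the normal line at $y$ meets $\G$ near $x$ only at $x$. Thus $y\notin\mathcal E$, which proves (b).

It also follows that a punctured neighborhood of each point misses $\mathcal E$ and lies in one equivalence class. Hence $\mathcal E$ is finite, and each component of $\G$, with $\mathcal E$ removed, lies in one class. By Lemma \ref{lm-comp}, $\G\setminus\mathcal E$ is a single class. This proves (a).

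Now let $G$ be convex, and let $l_x$ be the tangent line at $x$. Then $[x,y]$ is a chord for every $y\in\G\setminus l_x$. If $\G_0\not\subset l_x$, choose $y\in\G_0\setminus l_x$ off the normal line at $x$; one leg suffices. Suppose that $\G_0\subset l_x$. A chord $[x,y]$ that is nearly tangent at $x$ ends near a point of $\G\cap l_x$. It is therefore nearly tangent at $y$ as well, and so it is oblique. Since $l_y\ne l_x$, we have $\G_0\not\subset l_y$, and a second chord reaches $\G_0$.
\end{proof}

The set $\mathcal E$ can be nonempty. For example, $G$ can be a disk from which a small convex obstacle is removed, with the center of the disk on the boundary of the obstacle. This is why Proposition \ref{prop-sum}(ii) is needed.

\begin{lemma}\label{lm-generic}
Let $n\ge3$. For generic $G$, Condition \ref{con-geo} holds for every nonempty open $\G_0$.
\end{lemma}

\begin{proof}
At a point of an embedded $\G$, record the position $x$, the normal $\nu$ and the shape operator $\Theta$. This defines a submersion from the $2$-jets of embeddings onto the manifold of such triples. We use the multijet transversality theorem \cite[Chapter II, Theorem 4.13]{GG} in the following form: a semialgebraic set of $M$-tuples of triples, of codimension greater than $M(n-1)$, is not realized at $M$ distinct points of a generic $\G$.

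{\bf Step 1.} Requiring that $\G$ be tangent at $x$ to a given affine $2$-plane, or to a given sphere, imposes $n$ conditions on $(x,\nu)$. Planes and spheres depend on finitely many parameters. Hence, for generic $G$, each $2$-plane and each sphere is tangent to $\G$ at only finitely many points.

Fix a nonzero covector $(x,\xi)$. The inward rays with initial covectors $c\xi$, $0<c<1/|\xi|$, lie in one $2$-plane. Outside finitely many points, this plane meets $\G$ in a smooth curve. By Sard's theorem, almost every $c$ gives a chord. If all these chords arrived normally for $c$ in an interval, then their endpoints would be points of tangency of $\G$ with one sphere centered at $x$. So a nonempty open set of values of $c$ gives oblique chords.

Consequently, for every $M$ there starts from $(x,\xi)$ a chain of oblique chords with distinct vertices $x_0,\dots,x_{M+1}$ and directions $v_j=(x_j-x_{j-1})/\ell_j$, where $\ell_j=|x_j-x_{j-1}|$, such that
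\begin{equation}\label{chain}
v_{j+1}-c_jv_j=\sigma_j\nu_j,\qquad c_j\in\mathbb Q,\quad c_j>0,\qquad1\le j\le M .
\end{equation}
Here $\nu_j=\nu(x_j)$. We have $\sigma_j\ne0$, since $v_{j+1}\cdot\nu_j<0<v_j\cdot\nu_j$.

{\bf Step 2.} Let $u_j\in T_j=T_{x_j}\G$ and $\dot c_j\in\R$ be infinitesimal variations of $x_j$ and $c_j$. Let $\pi_j$ and $\Pi_j$ be the orthogonal projections onto $T_j$ and $v_j^\perp$. The variation of $v_j$ is $\ell_j^{-1}\Pi_j(u_j-u_{j-1})$. Differentiating \eqref{chain} and applying $\pi_j$ gives
\begin{equation}\label{jacobi}
E_j^+u_{j+1}+E_j^-u_{j-1}=(E_j^0+\sigma_j\Theta_j)u_j+\dot c_j\,\pi_jv_j .
\end{equation}
The maps $E_j^\pm$ and $E_j^0$ do not depend on the shape operators. The maps $E_j^+=\ell_{j+1}^{-1}\pi_j\Pi_{j+1}$ and $E_j^-=c_j\ell_j^{-1}\pi_j\Pi_j$ are isomorphisms from $T_{j\pm1}$ onto $T_j$, by transversality. Also $\pi_jv_j\ne0$, by obliqueness.

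View \eqref{jacobi} as a discrete control system with state $(u_{j-1},u_j)$, of dimension $2n-2$, and with controls $\dot c_j$. Its free evolution is invertible. Consider a block of $6(n-1)$ consecutive indices. Let $V_j$ be the space of states $(u_{j-1},u_j)$ reachable from the zero state at the beginning of the block.

We claim that if $V_j$ is a proper subspace, then $\Theta_j$ and $\Theta_{j+1}$ can be chosen so that $\dim V_{j+3}>\dim V_j$. The state $\big(0,(E_{j+2}^+)^{-1}\pi_{j+2}v_{j+2}\big)$ belongs to $V_{j+3}$. Evolve it backwards without control. Then $u_{j+1}$ is a fixed nonzero vector. A symmetric operator can send a nonzero vector to any vector. So we can make $u_j$ any nonzero vector by the choice of $\Theta_{j+1}$, and then make $u_{j-1}$ arbitrary by the choice of $\Theta_j$. In particular, we can arrange that $(u_{j-1},u_j)\notin V_j$, which proves the claim.

Call the block \emph{good} if every state is reachable at its end. By the claim, for fixed points and normals, the block is good unless its shape operators lie in a proper algebraic subset.

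{\bf Step 3.} Take $M=6(n-1)(2n-1)$, so that there are $2n-1$ disjoint blocks, and fix the rationals $c_j$. Equation \eqref{chain} determines $\nu_1,\dots,\nu_M$ up to sign from the points. It thus imposes $M(n-1)$ conditions. Requiring that no block be good imposes at least $2n-1$ more. The resulting semialgebraic set has codimension greater than $(M+2)(n-1)$. There are only countably many choices of the $c_j$. Hence, for generic $G$, every chain from Step 1 contains a good block.

Vary the numbers $c_j$ of a good block over nearby real values. By the submersion theorem, the last chord of the block sweeps out an open set of chords. So every equivalence class in $\mathcal P$ has an interior point. Chains persist under perturbation of their starting covector, so every class is open. The bundle $\mathcal P$ is connected over each component of $\G$. By Lemma \ref{lm-comp}, there is only one class. Condition \ref{con-geo} now follows from Remark \ref{rem-compact}.
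\end{proof}

\begin{lemma}\label{lm-geod}
In case {\rm 3)} of Theorem \ref{th-any}, Condition \ref{con-geo} holds.
\end{lemma}

\begin{proof}
Let $e$ be a unit tangent vector at $x$, with normal curvature $\kappa_e>0$, and let $\gamma$ be the geodesic of $\G$ with initial data $(x,e)$. For small $\ell$, there is a chord $[x,y]$ of length $\ell$ whose initial covector is a positive multiple of $e$. Let $v$ be its direction. Taylor expansion gives, uniformly in $(x,e)$,
\[
y=\gamma(\ell)+O(\ell^3),\qquad v=\gamma'(\ell)+\tfrac12\ell\kappa_e\,\nu(y)+O(\ell^2).
\]
Thus its normalized final covector is $(\gamma(\ell),\gamma'(\ell))+O(\ell^2)$. By the discrete Gronwall inequality, a chain of such chords follows any fixed geodesic segment with error $O(\ell)$. For one of the directions $\pm e$ and for small $\ell$, the chain therefore has a vertex in $\G_0$. Remark \ref{rem-compact} completes the proof.
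\end{proof}

\section{Proofs of the main results}\label{sec-proofs}

We first record how \eqref{obs} yields controls.

\begin{lemma}\label{lm-control}
If \eqref{obs} holds for every $T>T_0$, then \eqref{system} is exactly controllable in $\cH_s$ to $\cF_\tau$-targets at time $T$ whenever $0\le\tau<T-T_0$.
\end{lemma}

\begin{proof}
First let $Y_1$ be deterministic. Since $\E\bZ(T)=U(T)Z_0$, the estimate \eqref{obs} implies \eqref{dual}. The control $h$ of least norm, and the corresponding pair $(\tilde f,\tilde g)$, depend linearly and continuously on $(Y_0,Y_1)\in\cH_s\times\cH_s$.

In general, take $\tilde f=\tilde g=0$ and $h=0$ on $(0,\tau)$, so that $Y(\tau)=U(\tau)Y_0\in\cH_s$. On $(\tau,T)$, apply the linear control operator for the time $T-\tau$ to $(Y(\tau),Y_1)$, using the Brownian motion $W(\tau+\cdot)-W(\tau)$. This Brownian motion is independent of $\cF_\tau$. Hence the controls are adapted and square-integrable, and $Y(T)=Y_1$.
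\end{proof}

\begin{proof}[Proof of Theorem \ref{th-four}]
Let $T>T_0$, and choose $S>\max\{L,d_0\}$ with $T>2R+S$. Note that $T>2d_0$. For each nonzero covector, consider the first leg of the diffuse ray given by Condition \ref{con-geo}, and let $\ell$ be its length. Its final covector either lies over $\G_0$, or starts a diffuse ray to $\G_0$ with at most $k-1$ legs and length at most $L-\ell$.

By Corollary \ref{cor-ray}, the hypotheses of Proposition \ref{prop-sum}(i) hold with $\G_1=\G$ and $m=3(k-1)/2$. Proposition \ref{prop-obs} and Lemma \ref{lm-control} give the first assertion.

If $k\le2$, we may take $s=4$. Let $Y_0\in\cH_4$ and $Y_1\in L^2_{\cF_T}(\Omega;\cH_4)$. By Proposition \ref{prop-flow}, the left side of \eqref{dual} is at most
\[
C\big(|Y_0|_{\cH_4}+|Y_1|_{L^2(\Omega;\cH_4)}\big)\,|Z_0|_{\cH_{-3}} .
\]
So \eqref{obs} and Proposition \ref{prop-dual} give exact controllability in $\cH_4$. For a convex planar domain, Lemma \ref{lm-plane} gives $k=2$ and $L=4R$. Since $d_0\le2R$, we get $T_0=6R$.
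\end{proof}

\begin{proof}[Proof of Theorem \ref{th-any}]
Cases 2) and 3) follow from Theorem \ref{th-four} and Lemmas \ref{lm-generic} and \ref{lm-geod}.

Let $n=2$. By Lemma \ref{lm-plane}(b), the stability of chords and compactness, there is a compact set $\G_1\subset\G\setminus\mathcal E$ such that from every $x\in\G$ some chord, not normal at $x$, ends in the interior of $\G_1$. By Lemma \ref{lm-plane}(a), Remark \ref{rem-compact} and Corollary \ref{cor-ray}, Proposition \ref{prop-sum}(i) applies to $\G_1$ with some parameters $s_1$ and $S_1$.

In \eqref{trace}, let $\eta=\eta(\lambda)$ tend to $0$ so slowly that $C_\eta\le\lambda$ and $\lambda_\eta\le\lambda$ for large $\lambda$. This shows that every covector over the interior of $\G_1$, including the zero covectors, is $(s_1+1,S_1)$-observed. Hence Proposition \ref{prop-sum}(ii) applies with $m=s_1+1$ and any $S>S_1+2R$. Proposition \ref{prop-obs} and Lemma \ref{lm-control} complete the proof.
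\end{proof}

\begin{proof}[Proof of Theorem \ref{th-neg}]
We may assume $s\ge1$. Suppose that every $Y_0\in\cH_s$ can be steered to $0$. By Proposition \ref{prop-dual} and the uniform boundedness principle, \eqref{obs} holds. We contradict this in each case.

{\bf Case 1).} Let $\lambda\in\mathbb N$ and $0\ne\chi\in C_0^\infty(-1,1)$. On $(0,\pi)$, with Dirichlet conditions, solve
\[
d\zeta_j=\hat\zeta_j\,dt-a(x_2)\zeta_j\,dW(t),\qquad d\hat\zeta_j=(\partial_{x_2}^2\zeta_j+\zeta_{j-1})\,dt,\qquad0\le j\le3 .
\]
Here $\zeta_{-1}=0$, and the initial data are $(\sin\lambda x_2,0)$ for $j=0$ and zero for $j\ge1$. Use Proposition \ref{prop-flow} for $j=0$, and then well-posedness in $\cH_{-2}$, $\cH_{-1}$ and $\cH_0$ on the interval. This gives
\[
\sup_{t\le T}\E|(\zeta_j,\hat\zeta_j)(t)|_{\cH_{j-3}}^2\lesssim\lambda^{-6},\qquad0\le j\le3 .
\]
The process $\sum_{j=0}^3\chi^{(2j)}(x_1)(\zeta_j,\hat\zeta_j)$ vanishes near $\G_0$. It solves \eqref{adjoint} with data $Z_0=(\chi(x_1)\sin\lambda x_2,0)$, up to the source $-\chi^{(8)}\zeta_3\,dt$ in the second equation. The energy estimate and \eqref{hidden}, applied to its difference from the true solution, give $\cO_T(Z_0)\lesssim\lambda^{-6}$.

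On the other hand, $z_0=\chi(x_1)\sin\lambda x_2$ satisfies $|z_0|_{1-s}\ge|z_0|_0^2/|z_0|_{s-1}\gtrsim\lambda^{1-s}$. So \eqref{obs} forces $s\ge4$.

{\bf Case 2).} The one-dimensional equation is now well posed in every $\cH_\sigma$. Continuing the expansion up to $j=N$ gives $\cO_T(Z_0)\lesssim\lambda^{-2N}$ for every $N$. This contradicts \eqref{obs} for every $s$.

{\bf Case 3).} We may take $G$ to be the unit ball, with $x_1^2+x_2^2\le r_0^2<1$ on $\G_0$. Let $z_0$ be the first Dirichlet eigenfunction with angular factor $e_j=\operatorname{Re}(x_1+ix_2)^j|_\G$, and let $Z_0=(z_0,0)$. Its eigenvalue is $O(j^2)$. Since $a$ is radial, the solution of \eqref{adjoint} keeps the angular factor $e_j$. By \eqref{hidden},
\[
\cO_T(Z_0)\lesssim\frac{|e_j|_{L^2(\G_0)}^2}{|e_j|_{L^2(\G)}^2}\,|z_0|_1^2\lesssim j^n\,r_0^{2j}\,j^{2s}\,|Z_0|_{\cH_{1-s}}^2 .
\]
This contradicts \eqref{obs} as $j\to\infty$.
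\end{proof}

\begin{proof}[Proof of Theorem \ref{th-classical}]
Define $\cO_T$ by means of \eqref{classical}, and put $p_S(u)^2=|\dn u|_{L^2(\G_0)}^2+\cO_S(0,au)$. Let $\mathcal Sv$ be the free wave $A^{-1/2}\sin(t\sqrt A)v$. Lemma \ref{lm-chaos} holds with the same proof, with $\mathcal S$ in place of $\cC$. Thus \eqref{top} is unchanged, and \eqref{step} becomes $[\mathcal S(au)]_{I,S}\le p_{S'}(u)$.

Inequality \eqref{step} was used twice in Section \ref{sec-ob}. In both places we now use $\cC v=\partial_t\mathcal Sv$.

In the proof of \eqref{second}, write $F^{(j)}_\mu\cC(au_j)=\mu\,\widetilde F(D_t/\mu)\,\mathcal S(au_j)$ with $\widetilde F(\omega)=i\omega F^{(j)}(\omega)$, and apply Lemma \ref{lm-loc}. The first term on the right of \eqref{source} gains a factor $\mu$, and nothing else changes.

In Step 2 of Proposition \ref{prop-sum}, the oddness of $\mathcal S(au)$ gives
\[
q(au)\lesssim|\dn\mathcal S(au)|_{L^2((-S,S)\times\G_0)}\lesssim p_S(u),
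\]
as before.

Consequently, Corollary \ref{cor-ray} holds with $5j/2$ in place of $3j/2$, and Proposition \ref{prop-sum} holds with $s>m+5/2$ in place of $s>m+3/2$. The proof of \eqref{obs} then goes through with a larger $s$. The last assertion follows by interpolation between $\cH_1$ and $\cH_{1-s}$.
\end{proof}

\section{Further comments and open problems}\label{sec-open}

The side effect $a_5g\,dt$ of the diffusion control can thus take the place of geometric control, at the price of finitely many derivatives. As in \cite{LZ}, the controls $f$ and $g$ act on all of $G$, and the controlled trajectory is only known to lie in $\cH_0$. The following questions remain open.

\begin{itemize}
\item {\bf Random targets when $k\ge3$.} In this case we reach only targets that are known a time $T_0$ in advance. The obstacle is that Proposition \ref{prop-flow} stops at $\cH_{-3}$. We do not know whether all smooth $\cF_T$-measurable targets can be reached. Nor do we know whether one exponent $s$ works for all planar domains.

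\item {\bf Necessity of the diffuse condition.} For $n\ge3$ we have proved necessity, up to closure, only for balls with radial coefficients. A general converse would have to follow glancing rays, and the change of frequency at nearly normal incidence, through every order of the chaos expansion.

\item {\bf Random coefficients.} Lemma \ref{lm-chaos} uses that $a$ and $\cL$ are deterministic and independent of time. It would be interesting to know whether \eqref{obs} holds for adapted coefficients that are smooth in space, with $|\dn a|$ bounded below.
\end{itemize}

\end{document}
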